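\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}

\begin{document}

\title{The Cost of Preserving Nearest Neighbours in Data Undersampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preserving Nearest Neighbours}
\institute{}
\maketitle

\begin{abstract}
How many of \(n\) data points in \(\mathbb{R}^d\) must be kept if every point is to retain a fraction \(\theta\) of its \(k\) nearest neighbours? We study the largest possible excess over the nominal size \(\theta n\), for data without ties. First we treat the Euclidean distance and all \(\ell_p\) distances with \(1<p<\infty\). For fixed \(d\ge2\) and \(0<\theta<1\), large \(k\) and \(n\ge\theta k^2\), the excess has exact order \(nk^{-(d+1)/(2d)}\). The upper bound holds for every \(n\). If \(\theta\) tends to zero while \(\theta k\) stays large, our upper and lower bounds differ by a factor \(O(\sqrt{\log(1/\theta)})\). Next we show that the exponent depends on the norm. For fixed \(\theta\), the excess is at most \(n/k\) times a power of \(\log k\) for the Manhattan and maximum norms. In every dimension \(d\ge3\) there is a smooth, nearly Euclidean norm for which it has order \(n/\sqrt{k}\), in the same range of \(k\) and \(n\).

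\vspace{0.1in}\noindent\textbf{Key words:} Data Undersampling, Neighbourhood Domination, Nearest Neighbour Graphs, Geometric Discrepancy.

\vspace{0.1in}\noindent\textbf{AMS 2000 Subject Classification:} Primary: 05C69, 11K38, 52C45.
\end{abstract}

\section{Introduction}

Undersampling replaces the majority class of an imbalanced data set by a subset comparable in size to the minority class. In~\cite{ganesan} it is proposed that this subset should be a \(\theta\)-neighbourhood dominating set of the \(k\)-nearest neighbour graph, so that every point retains \(\theta k\) of its neighbours. For fixed \(\eta>0\) and \(k\) a large multiple of \(\log n\), that paper obtains such a set of size \((\theta+2\eta)n\). Its optimality result concerns homogeneous random graphs, and the positions of the data points play no role in either bound. We ask how large the excess over \(\theta n\) really is when the neighbourhoods come from a distance on \(\mathbb{R}^d\).

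For undirected graphs the notion is also known as \(\alpha\)-total domination~\cite{henning}. The case \(\theta=1/2\) is close to signed domination. There~\cite{matsigned} shows that the excess is \(O(n/\sqrt{k})\) for graphs of minimum degree \(k\), and a construction in~\cite{furedi} shows that this is best possible.

On the geometric side, the closest results concern relative approximations, which control all large balls at once and from both sides. By~\cite{lls,hps}, a random sample gives an excess \(O(n\sqrt{\log(2n/k)/k})\) for fixed \(\theta\) and the Euclidean distance, and~\cite{hpk} uses such samples for nearest neighbour search. Discrepancy methods give better powers of \(k\) for half-spaces in low dimensions~\cite{hps,ezra}, with logarithmic factors that depend on \(n\). For instance, applied to discs in the plane, the bound in~\cite{ezra} gives an error \(O(k^{1/3}\log^{5/3}n)\) per neighbourhood.

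In this paper we determine the order of the worst-case excess for the \(\ell_p\) distances with \(1<p<\infty\). For fixed \(d\ge2\) and \(\theta\), large \(k\) and \(n\ge\theta k^2\), it is
\[
\frac nk\cdot k^{\frac12-\frac1{2d}},
\]
with no logarithmic factor. The exponent \(\frac12-\frac1{2d}\) is that of the discrepancy of half-spaces~\cite{alexander,matbook}, but neither of our bounds follows directly from that theory. For the upper bound, one neighbourhood may meet many dense parts of the data and collect an error from each. We pay for these errors using the fact that overlapping neighbourhoods contain one another's centres. For the lower bound, we have only \(n\) constraints. They are one-sided, and each comes from a ball that is centred at a data point and contains exactly \(k\) others. We arrange clusters in a ring so that such constraints force two-sided balance on half-spaces.

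In Section~\ref{sec_p} we state and prove the result for \(\ell_p\) distances and discuss the choice of \(k\). In Section~\ref{sec_norm} we show that the excess can be much smaller or much larger for other norms. Section~\ref{sec_conc} lists the questions that remain open.

\section{Neighbourhood Domination with \(\ell_p\) Distances}\label{sec_p}

Let \(\|\cdot\|\) be a norm on \(\mathbb{R}^d\), and write \(|\cdot|\) for Euclidean length. Let \(X\subset\mathbb{R}^d\) have \(n>k\) points. For \(v\in X\), let \(r_v\) be the distance from \(v\) to its \(k\)-th nearest neighbour, and let \(B_v\) be the closed ball with centre \(v\) and radius \(r_v\). We call \(X\) a \emph{data set} if there are no ties, meaning that every set \(N(v):=(B_v\cap X)\setminus\{v\}\) has exactly \(k\) points.

\begin{definition}
A set \(S\subseteq X\) is \(\theta\)-neighbourhood dominating if \(\#(S\cap N(v))\ge\theta k\) for every \(v\in X\). We denote the minimum size of such a set by \(M(X)\).
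\end{definition}

Throughout, we fix \(\theta_0<1\) and assume that
\[
0<\theta\le\theta_0\qquad\text{and}\qquad t:=\theta k\ge1 .
\]
Logarithms are natural. The positive constants \(c,C,t_0\) and those in the \(O(\cdot)\) notation depend only on \(d\), the norm and \(\theta_0\). For a vector \(x\), we write \(x(A)\) for the sum of its coordinates indexed by points of \(A\).

\begin{theorem}\label{thm_p}
Let \(d\ge2\) and consider the \(\ell_p\) norm with \(1<p<\infty\).\\
\((a)\) Every data set satisfies
\begin{equation}\label{up}
M(X)\le\theta n\left(1+C\,t^{-\frac{d+1}{2d}}\sqrt{\log\big(2\min(t,1/\theta)\big)}\right).
\end{equation}
\((b)\) If \(t\ge t_0\) and \(n\ge\theta k^2\), then some data set of \(n\) points satisfies
\begin{equation}\label{low}
M(X)\ge\theta n\left(1+c\,t^{-\frac{d+1}{2d}}\right).
\end{equation}
For \(p=2\), the condition on \(n\) can be weakened to \(n\ge8k\).
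\end{theorem}

The two bounds match when \(\theta\) is fixed. Putting \(\alpha:=\frac12-\frac1{2d}\), the excess in~(\ref{low}) equals \(c\,t^{\alpha}n/k\), and this is the form we use in the proofs.

We collect the known results that we need in the following lemma.

\begin{lemma}\label{tools}
\((a)\) For the \(\ell_p\) norm, any \(m\) balls divide \(\mathbb{R}^d\) into \(O(m^d)\) classes according to membership. Balls cut out \(O(s^{d+1})\) subsets of any set of \(s\) points.\\
\((b)\) Let \(d\ge2\). Suppose that, for every \(m\), any \(m\) members of a family of sets divide the ground set into \(O(m^d)\) classes. Then any \(s\) points can be ordered so that each member separates \(O(s^{1-1/d})\) consecutive pairs.\\
\((c)\) Let \(P\) be a random subset of \(\{1,\ldots,q\}\). There is a family \({\cal P}\) of at most \(4(q+1)\) possible values of \(P\) such that
\[
\max_{P'\in{\cal P}}\xi(P')^2\ge\tfrac19\,\mathbb{E}\,\xi(P)^2\qquad\text{for all }\xi\in\mathbb{R}^q .
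\]
\end{lemma}

Part \((a)\) is classical for \(p=2\). For general \(p\), the relation \(\|u-v\|\le r\) is definable in the real exponential field, which is o-minimal~\cite{wilkie}. By~\cite{basu}, any \(m\) members of a closed definable family in \(\mathbb{R}^a\) determine \(O(m^a)\) classes, and we apply this with \(a=d\) and \(a=d+1\). Part \((b)\) is the theorem on spanning paths with low crossing number~\cite{cw,haussler}; see Chapter~5 of~\cite{matbook}.

Part \((c)\) follows from the sparsification theorem of~\cite{bss}. It states that for finitely many \(a_i\in\mathbb{R}^{q+1}\) there are weights \(w_i\ge0\), at most \(4(q+1)\) of them nonzero, with
\[
\sum_i\langle a_i,x\rangle^2\le\sum_iw_i\langle a_i,x\rangle^2\le9\sum_i\langle a_i,x\rangle^2\qquad\text{for all }x.
\]
If \(P\) takes the value \(P_i\) with probability \(p_i\), put \(a_i=\sqrt{p_i}\,(\mathbf{1}_{P_i},1)\). Taking \(x=(0,1)\) gives \(\sum w_ip_i\le9\), and taking \(x=(\xi,0)\) then gives \((c)\).

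The next two lemmas hold for every norm. A \emph{chain} is a sequence of distinct data points in which each term \(v\) has all its predecessors in \(N(v)\). A chain therefore has at most \(k+1\) terms. The proof below uses the cone argument of~\cite{stone}. A related decomposition of space into \(O(n/k)\) cells appears in~\cite{hpk}.

\begin{lemma}\label{groups}
There is an integer \(K\), depending only on the norm, such that every data set has a partition into at most \(Kn/k\) groups and a list of at most \(Kn/k\) chains, with repetitions allowed, satisfying the following.\\
\((i)\) Each group is met by at most \(Kk\) of the balls \(B_v\). In particular it has at most \(Kk\) points.\\
\((ii)\) If \(B_v\) meets \(\ell_v\) groups, then \(v\) belongs to at least \(\ell_v\) chains of the list.
\end{lemma}

\emph{Proof of Lemma~\ref{groups}}: Let \(\Lambda\ge1\) be a constant and let \(A\) be a nonempty set of diameter at most \(\Lambda r\). We first show that
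\begin{equation}\label{cone}
{\cal F}(A,r):=\{v\in X: r_v\ge r,\ B_v\cap A\neq\emptyset\}\ \text{ is a union of }O(1)\text{ chains.}
\end{equation}
Take a point of \(A\) as the origin, so that \(\|v\|\le r_v+\Lambda r\) on \({\cal F}(A,r)\). The members with \(\|v\|\le2\Lambda r\) split into \(O(1)\) sets of diameter at most \(r\), and each of these is a chain in any order. Split the other members into \(O(1)\) classes in which the unit vectors \(v/\|v\|\) are within distance \(1/2\) of one another. If \(u,v\) are in the same class and \(\|u\|\le\|v\|\), then
\[
\|v-u\|\le\|v\|-\|u\|+\tfrac12\|u\|\le r_v+\Lambda r-\Lambda r=r_v .
\]
Each class, ordered by norm, is thus a chain. This proves~(\ref{cone}).

Next, scan the balls \(B_v\) by increasing radius and select each ball that is disjoint from those already selected. At most \(n/k\) balls are selected, and every \(v\) lies in \({\cal F}(B_u,r_u)\) for some selected \(B_u\). By~(\ref{cone}), \(X\) is covered by \(O(n/k)\) chains.

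We now form the groups. After a translation, all the balls lie in one large half-open dyadic cube. Let \(h_v\) be the largest power of two not exceeding \(r_v\). The \emph{home} of \(u\in X\) is the dyadic cube of side \(h_u/2\) containing \(u\). If \(u\in B_v\), then \(r_u\le2r_v\), so the home of \(u\) has side at most \(h_v\).

Each \(v\) places a token on every dyadic cube of side \(h_v\) that meets \(B_v\). It places at most \(C_1\) tokens, where \(C_1\) is a constant. By~(\ref{cone}), each cube receives \(O(k)\) tokens.

Consider the tree of dyadic subcubes of the large cube, down to the smallest home. While at least \(k\) tokens remain, cut off a minimal remaining subtree carrying at least \(k\) tokens. Whatever is left forms the last piece. Every cube has at most \(2^d\) children, so we obtain \(O(n/k)\) connected pieces with \(O(k)\) tokens each. A group consists of the points whose homes lie in a given piece.

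Suppose that \(B_v\) contains a point \(u\) of a group whose piece has top cube \(Q\) of side \(h\). If \(h_v>h\), then \(v\in{\cal F}(Q,h)\). Otherwise the cube of side \(h_v\) containing \(u\) lies between the home of \(u\) and \(Q\), so \(v\) has a token in the piece. Both cases account for \(O(k)\) balls, which proves \((i)\).

For a given \(v\), the second case occurs for at most \(C_1\) groups. So \((ii)\) holds for the list that consists of the chains covering \({\cal F}(Q,h)\), for each piece, together with \(C_1\) copies of the cover of \(X\).~\(\qed\)

\medskip

To state the general upper bound, let \(\nu(s)\ge1\) and \(\pi(s)\ge s\) be functions such that the following hold for every set \(T\) of \(s\ge16\) points.
\begin{itemize}
\item There is a subspace \(H_T\subset\mathbb{R}^T\) of codimension at most \(s/8\), consisting of vectors with sum zero, such that for every ball \(B\) the orthogonal projection of \(\mathbf{1}_{B\cap T}\) onto \(H_T\) has length at most \(\nu(s)\).
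\item Balls cut out at most \(\pi(s)\) subsets of \(T\).
\end{itemize}
For \(16\le s\le Kk\), put \(m(s):=\min(\pi(s),Kk)\) and
\begin{equation}\label{delta}
\Delta(s):=17\,\nu(s)\sqrt{\min\Big(1,\frac{2Kt}{s}\Big)\log\frac{32\,m(s)}{s}},\qquad D:=1+\max\sum_i\Delta(s_i).
\end{equation}
The maximum is over all sequences of integers in \([16,Kk]\) with \(s_{i+1}\le s_i/2\).

\begin{lemma}\label{round}
Every data set satisfies \(M(X)\le\theta n+CDn/k\).
\end{lemma}

The proof combines the dimension count of~\cite{bf} with a version of the potential function of~\cite{lrr}. We discount the potential of each group by that group's own displacement. This lets the groups advance at different speeds while sharing some exact constraints.

\medskip

\emph{Proof of Lemma~\ref{round}}: We begin by reserving a set \(R\) of points that will be kept. Go through the list of chains in Lemma~\ref{groups}. From each chain, add to \(R\) the first \(\lceil D/(1-\theta)\rceil\) terms that are not yet in \(R\), or all such terms if there are fewer. Then \(\#R=O(Dn/k)\). If \(v\notin R\) at the end, then every chain containing \(v\) has contributed a full quota of new points, all of which precede \(v\). Hence
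\begin{equation}\label{credit}
(1-\theta)\,\#(N(v)\cap R)\ge\ell_vD\qquad\text{for all }v\notin R .
\end{equation}

Start with the vector \(x\in[0,1]^X\) that equals \(1\) on \(R\) and \(\theta\) elsewhere. We modify it while keeping the \(\#R\) sums \(x(N(v))\), \(v\in R\), unchanged. A coordinate is \emph{fractional} if it lies in \((0,1)\).

Each group \(G\) passes through a sequence of stages. Suppose that a stage begins at the vector \(x^0\). Let \(T\) be the set of fractional coordinates of \(x^0\) in \(G\), and let \(s=\#T\). If \(s<16\), the group is \emph{finished} and is never changed again. Otherwise, during the stage, \(x\) equals \(x^0+y\) on \(T\) for some \(y\in H_T\), and is unchanged on \(G\setminus T\). The sum \(x(G\setminus R)\le Kt\) is therefore the same in all stages. So \(x^0+y\in[0,1]^T\) implies
\[
|y|^2\le\min\Big(s,\sum_u|y_u|\Big)\le E:=\min(s,2Kt).
\]

There are at most \(m=m(s)\) distinct nonempty sets \(B_v\cap T\). Let \(b_1,b_2,\ldots\) be the projections of their indicator vectors onto \(H_T\), divided by \(\nu(s)\), together with their negatives. Thus \(|b_j|\le1\). Put \(\lambda^2=\log(32m/s)\), \(\gamma=\lambda\sqrt{s/E}\) and
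\[
\omega_j(y):=\exp\Big(\gamma\langle b_j,y\rangle-\frac{16\gamma^2|y|^2}{s}\Big),\qquad\Phi(y):=\sum_j\omega_j(y).
\]
We call \(y\in H_T\) \emph{admissible} if
\[
x^0+y\in[0,1]^T,\qquad\Phi(y)\le2m,\qquad\gamma\langle b_j,y\rangle\le17\lambda^2\ \text{ for all }j .
\]
The admissible vectors form a compact set containing \(0\). Each of them satisfies
\begin{equation}\label{stage}
|y(B_v\cap T)|\le17\lambda^2\nu(s)/\gamma=\Delta(s)\qquad\text{for all }v\in X.
\end{equation}

Suppose that \(y\) is admissible and that \(x^0+y\) has more than \(s/2\) fractional coordinates in \(T\). We claim that there is a subspace \(Z_G\subset H_T\) of dimension at least \(s/8\) with the following property: for each nonzero \(z\in Z_G\) and all small \(\varepsilon>0\), the vector \(y+\varepsilon z\) is admissible and longer than \(y\).

Call \(j\) \emph{tight} if \(\gamma\langle b_j,y\rangle=17\lambda^2\). Since \(\gamma^2|y|^2/s\le\lambda^2\), a tight index has \(\omega_j(y)\ge e^{\lambda^2}=32m/s\). So at most \(s/16\) indices are tight. The positive semidefinite matrix \(\Gamma:=\sum_j\omega_j(y)b_jb_j^{\top}\) has trace at most \(\Phi(y)\). So at most \(s/16\) of its eigenvalues exceed \(16\Phi(y)/s\).

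Let \(Z_G\) consist of the vectors of \(H_T\) that are supported on the currently fractional coordinates and are orthogonal to
\begin{itemize}
\item \(y\) and \(\sum_j\omega_j(y)b_j\),
\item the vectors \(b_j\) with \(j\) tight, and
\item the eigenvectors of \(\Gamma\) with eigenvalue above \(16\Phi(y)/s\).
\end{itemize}
Its dimension is at least \(s/2-s/8-2-s/16-s/16\ge s/8\). For \(z\in Z_G\) with \(|z|=1\), we have \(|y+\varepsilon z|^2=|y|^2+\varepsilon^2\) and
\begin{align*}
\Phi(y+\varepsilon z)&=e^{-16\gamma^2\varepsilon^2/s}\Big(\Phi(y)+\tfrac12\gamma^2\varepsilon^2z^{\top}\Gamma z+o(\varepsilon^2)\Big)\\
&\le\Phi(y)\Big(1-\frac{8\gamma^2\varepsilon^2}{s}+o(\varepsilon^2)\Big)
\end{align*}
as \(\varepsilon\to0\). The other admissibility conditions also persist for small \(\varepsilon\), and the claim follows.

We now run the stages. Choose admissible vectors \(y_G\) for all unfinished groups so as to maximise \(\sum_G|y_G|^2\), subject to preserving the sums \(x(N(v))\), \(v\in R\). The current vectors satisfy these conditions, so a maximiser exists, and we move to it. If some unfinished group now has at most \(s/2\) fractional coordinates, begin a new stage for that group, leave the other groups in their current stages, and maximise again. This can happen only finitely often.

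At the final maximiser, the claim applies to every unfinished group. By maximality, no nonzero vector of \(\bigoplus_GZ_G\) preserves all \(\#R\) sums. Hence the values of \(s\) of the unfinished groups add up to at most \(8\#R\). The final vector \(x\) therefore has at most \(8\#R+16Kn/k\) fractional coordinates, and \(S:=\{u:x_u>0\}\) satisfies
\[
\#S\le x(X)+8\#R+16Kn/k\le\theta n+9\#R+16Kn/k .
\]

It remains to check the neighbourhoods. Initially \(x(N(v))\) equals \(\theta k+(1-\theta)\#(N(v)\cap R)\). For \(v\in R\), it never changes. For \(v\notin R\), the bound~(\ref{stage}) shows that \(x(B_v)\) changes by at most \(D-1\) in each of the \(\ell_v\ge1\) groups met by \(B_v\). So \(x(N(v))\) changes by at most \(\ell_v(D-1)+1\le\ell_vD\), which is covered by~(\ref{credit}). In both cases \(\#(S\cap N(v))\ge x(N(v))\ge\theta k\).~\(\qed\)

\medskip

\emph{Proof of Theorem~\ref{thm_p}\((a)\)}: Order a set \(T\) of \(s\ge16\) points as in Lemma~\ref{tools}\((b)\), and cut it into \(\lceil s/16\rceil\le s/8\) blocks of at most \(16\) consecutive points. Let \(H_T\) consist of the vectors with sum zero on every block. The projection of \(\mathbf{1}_{B\cap T}\) has entries in \([-1,1]\) and vanishes outside the \(O(s^{1-1/d})\) blocks split by \(B\). We may therefore take \(\nu(s)=Cs^{\alpha}\) and \(\pi(s)=Cs^{d+1}\).

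Put \(L=\log(2\min(t,1/\theta))\). The two bounds \(m(s)\le Kt/\theta\) and \(m(s)\le Cs^{d+1}\) give \(\log(32m(s)/s)\le C(L+|\log(s/t)|)\). Hence
\[
\Delta(s)\le Ct^{\alpha}\min\Big(\Big(\frac st\Big)^{\alpha},\Big(\frac ts\Big)^{\frac1{2d}}\Big)\sqrt{L+|\log(s/t)|}.
\]
Each dyadic range contains at most one \(s_i\) in~(\ref{delta}). Summing gives \(D\le Ct^{\alpha}\sqrt L\), and Lemma~\ref{round} yields~(\ref{up}).~\(\qed\)

\medskip

\emph{Proof of Theorem~\ref{thm_p}\((b)\)}: We build a configuration \(Z\) of at most \(6k\) points that forces an excess of order \(t^{\alpha}\), and then take many copies of it.

\medskip\noindent\emph{Sites and windows.} Let \(\theta'=\min(\theta,1-\theta)\ge(1-\theta_0)\theta\). Let \(\mu\) be the least integer with \(\theta'\mu\ge41/4\), and let \(q\) be the least even integer with \(2\mu q\ge k+1\). Then \(\mu\ge20\), \(\theta\mu\le C\) and \(q\ge ct\), and \(\theta\mu\) is at distance at least \(1/4\) from every integer. For large \(t_0\) we also have \(9\mu q\le6k\).

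A \emph{site} consists of \(\mu\) coincident points. A \emph{window} is a set \(W\) of \(2\mu q\) points such that, for some \(v\in W\), all points of \(W\) are strictly closer to \(v\) than all points outside \(W\). We call \(v\) a centre of \(W\). At the end of the construction we perturb all points slightly, so as to separate coincident points and remove ties. This preserves the windows.

Given a \(\theta\)-neighbourhood dominating set \(S\), put \(\varphi(A):=\#(S\cap A)-\theta\#A\). A window with centre \(v\) contains \(N(v)\). Therefore
\begin{equation}\label{basic}
|\varphi(u)|\ge\tfrac14\ \text{ for every site }u,\qquad\varphi(W)\ge-\kappa\ \text{ for every window }W,
\end{equation}
where \(\kappa:=\theta(4\mu+1)\le C\).

\medskip\noindent\emph{Two families of cuts.} Given points \(\zeta_i=(a_i,y_i)\in\mathbb{R}\times\mathbb{R}^{d-1}\), \(1\le i\le q\), call \(P\subseteq\{1,\ldots,q\}\) a \emph{cut} if there is a \(w\in\mathbb{R}^{d-1}\) such that \(a_i-\langle w,y_i\rangle\) is strictly smaller for indices in \(P\) than for indices outside \(P\).

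First take \(q\) distinct points \(\zeta_i\) of the grid \(\{1,\ldots,r\}^d\), where \(r=\lceil q^{1/d}\rceil\). Let \(P=\{i:\langle\zeta_i,\omega\rangle\le b\}\), where \(\omega\) is a uniform Euclidean unit vector with positive first coordinate and \(b\) is independent and uniform in \([-r\sqrt d,r\sqrt d]\). This random set is a cut. The following estimate is a case of the bound in~\cite{alexander}, and we include its short Fourier proof.

Let \(\xi\in\mathbb{R}^q\) have sum zero, and put \(\hat\xi(\eta)=\sum_j\xi_je^{-\mathrm{i}\langle\zeta_j,\eta\rangle}\). As a function of \(b\in\mathbb{R}\), the sum \(\xi(P)\) vanishes for \(|b|>r\sqrt d\) and has Fourier transform \(\hat\xi(\lambda\omega)/(\mathrm{i}\lambda)\). Plancherel's identity and polar coordinates give
\[
\mathbb{E}\,\xi(P)^2=\frac{c}{r}\int_{\mathbb{R}^d}\frac{|\hat\xi(\eta)|^2}{|\eta|^{d+1}}\,d\eta\ge\frac{c'}{r}\int_{[-\pi,\pi]^d}|\hat\xi(\eta)|^2d\eta=\frac{c'(2\pi)^d}{r}|\xi|^2 .
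\]
By Lemma~\ref{tools}\((c)\), there is a family \({\cal P}\) of at most \(4(q+1)\) cuts such that
\begin{equation}\label{hard}
\max_{P\in{\cal P}}|\xi(P)|\ge c\,q^{-1/(2d)}|\xi|\qquad\text{whenever }\textstyle\sum_i\xi_i=0 .
\end{equation}
We add to \({\cal P}\) one cut of each size \(0,1,\ldots,q\).

Second, take the points \((a_i',y_i')=(i^2,iy_0)\), where \(y_0\ne0\). They lie on a parabola, so every interval of indices is a cut. Let \({\cal P}'\) consist of the intervals \((0,j]\) and \((j,q]\) for \(0\le j\le q\), and \((j,2j]\) for \(j\le q/2\). Each of the families \({\cal P}\) and \({\cal P}'\) has at most \(\mu q\) members.

\medskip\noindent\emph{The ring.} Let \(e\) be a vector of norm one with no zero coordinate. The norm is smooth near \(e\), and its Hessian at \(e\) is positive definite on the hyperplane annihilated by its gradient at \(e\). We identify this hyperplane with \(\mathbb{R}^{d-1}\) in such a way that the Hessian becomes the standard inner product. By strict convexity, there is a vector \(f\) of norm one with \(\|f+\lambda e\|>1\) for all \(\lambda\ne0\). We place eight clusters of \(\mu q\) points each near the following positions:
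\[
\begin{array}{lclcl}
A_4:\ -e+f&\quad&V:\ f&\quad&A_3:\ e+f\\
L_1:\ -e&&&&L_2:\ e\\
A_1:\ -e-f&&U:\ -f&&A_2:\ e-f .
\end{array}
\]
Each corner position is at distance \(1\) from the two adjacent positions, and at distance greater than \(1\) from the other five.

Let \(\varepsilon>0\) be small. The clusters \(U\) and \(V\) consist of the sites
\[
u_i=-f+\varepsilon^3a_ie+\varepsilon^2y_i\qquad\text{and}\qquad f-\varepsilon^3a_i'e-\varepsilon^2y_i',\qquad1\le i\le q,
\]
respectively. We regard members of \({\cal P}\) as subsets of \(U\), and members of \({\cal P}'\) as subsets of \(V\). The cluster \(L_1\) consists of the sites \(-e+i\varepsilon f\), \(1\le i\le q\), and \(L_2=-L_1\). Write \(L_i^{j}\) for the \(j\) sites of \(L_i\) that are lowest in the direction \(f\).

We claim that the corner clusters can be chosen so that the following sets are windows whenever \(P\in{\cal P}\) and \(P'\in{\cal P}'\) consist of \(j\) sites:
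\begin{align*}
W_1(P)&=A_1\cup P\cup L_1^{q-j},&W_2(P)&=A_2\cup(U\setminus P)\cup L_2^{j},\\
W_3(P')&=A_3\cup P'\cup(L_2\setminus L_2^{j}),&W_4(P')&=A_4\cup(V\setminus P')\cup(L_1\setminus L_1^{q-j}).
\end{align*}
In the estimates that follow, \(q\) and the cuts are fixed and \(\varepsilon\to0\).

Let \(w\) define the cut \(P\). For \(|\rho|\le\sqrt\varepsilon\), put \(z=(1-\rho)e-\varepsilon w\) and \(v_\rho=-f-z\). The gradient of the norm is homogeneous of degree zero. So its value at \(z\) differs from its value at \(e\) by \(-\varepsilon\) times the Hessian applied to \(w\), up to an error \(o(\varepsilon)\). Thus, uniformly in \(\rho\),
\begin{equation}\label{taylor}
\|u_i-v_\rho\|=\|z+\varepsilon^3a_ie+\varepsilon^2y_i\|=\|z\|+\varepsilon^3\big(a_i-\langle w,y_i\rangle\big)+o(\varepsilon^3).
\end{equation}
Hence \(v_\rho\) is strictly closer to the sites of \(P\) than to the other sites of \(U\).

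For \(z'\) near \(f\), the convex function \(\lambda\mapsto\|z'+\lambda f\|\) is smaller at \(-1\) than at \(0\), so it is strictly increasing for \(\lambda\ge0\). Hence the distance from \(v_\rho\) to the sites of \(L_1\) increases strictly in the direction \(f\).

The distances from \(v_\rho\) to \(U\) are \(1-\rho+O(\varepsilon)\), and those to \(L_1\) are \(\|f-\rho e\|+O(\varepsilon)\). At \(\rho=\sqrt\varepsilon\), all of \(U\) is therefore closer than all of \(L_1\). At \(\rho=-\sqrt\varepsilon\) the opposite holds, because
\[
\|f+\sqrt\varepsilon\,e\|\le1+\sqrt\varepsilon\,(\|f+e\|-1)\qquad\text{and}\qquad\|f+e\|<2 .
\]
These two values of \(\rho\) settle the cases \(j=q\) and \(j=0\). For \(0<j<q\), continuity gives a \(\rho\) at which the largest distance to \(P\) equals the largest distance to \(L_1^{q-j}\). All other sites of \(U\cup L_1\) are then strictly farther away. We put this point \(v_\rho\) in \(A_1\), where it is a centre of \(W_1(P)\).

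For the point \(-f+z\), the sign of the \(\varepsilon^3\) term in~(\ref{taylor}) is reversed, and the same argument gives a centre of \(W_2(P)\) in \(A_2\). Reflection in the origin gives centres of \(W_3(P')\) and \(W_4(P')\). We complete each \(A_i\) to \(\mu q\) points by adding points at its nominal position. This proves the claim.

Finally we add a ninth cluster \(F\). The function \(\chi(\lambda)=\|3f+\lambda e\|\) is strictly convex with minimum \(3\) at \(0\). So there is a \(\tau\in(0,1)\) with \(\chi(-\tau)=\chi(1-\tau)\le7/2\). The point \(\tau e-4f\) is equidistant from the positions of \(U\) and \(A_2\). It is strictly farther from that of \(A_1\), and at distance at least \(4\) from the other five. Let \(F\) consist of \(\mu q\) points divided between the two locations \((\tau\pm\delta)e-4f\), where \(\delta>0\) is small and is fixed before \(\varepsilon\). Then \(F\cup U\) and \(F\cup A_2\) are windows. The cluster \(F\) is at distance at least \(3\) from the corner positions, so the earlier windows are unaffected. Let \(Z\) be the union of the nine clusters.

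\medskip\noindent\emph{The excess in one ring.} For \(P\in{\cal P}\) and \(P'\in{\cal P}'\) of equal size, the nine windows
\[
W_1(P),\ W_2(P),\ W_3(P'),\ W_4(P'),\ W_1(\emptyset),\ W_3(\emptyset),\ W_4(\emptyset),\ F\cup U,\ F\cup A_2
\]
cover every point of \(Z\) exactly twice. By~(\ref{basic}), every window constructed above therefore satisfies
\begin{equation}\label{twosided}
|\varphi(W)|\le\sigma:=2\varphi(Z)+10\kappa .
\end{equation}
Since \(W_2(\emptyset)=A_2\cup U\), we have the identities
\begin{align*}
2\varphi(U)&=\varphi(F\cup U)+\varphi(W_2(\emptyset))-\varphi(F\cup A_2),\\
\varphi(P)-\varphi(P')&=\varphi(W_1(P))+\varphi(W_4(P'))-\varphi(W_1(\emptyset))-\varphi(W_4(\emptyset)).
\end{align*}
They give \(|\varphi(U)|\le2\sigma\) and \(|\varphi(P)-\varphi(P')|\le4\sigma\). In particular \(|\varphi(V)|\le6\sigma\). Also, two intervals in \({\cal P}'\) of equal length have values of \(\varphi\) within \(8\sigma\) of each other, because \({\cal P}\) contains a cut of every size.

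Put \(g(j)=\varphi((0,j])\) and \(g^*=\max_j|g(j)|\). Comparing \((0,j]\) with \((j,2j]\), and \((0,q-j]\) with \((j,q]\), we get
\[
|g(2j)-2g(j)|\le8\sigma\quad(j\le q/2),\qquad|g(j)+g(q-j)|\le14\sigma\quad(j\le q).
\]
By the second inequality, some \(j\le q/2\) has \(|g(j)|\ge g^*-14\sigma\). The first then gives \(2(g^*-14\sigma)\le g^*+8\sigma\), so \(g^*\le36\sigma\). Consequently \(|\varphi(P)|\le40\sigma\) for all \(P\in{\cal P}\).

Now let \(\xi_i=\varphi(u_i)-\varphi(U)/q\). This vector has sum zero, and \(|\xi(P)|\le42\sigma\) for all \(P\in{\cal P}\). If \(\sigma\le q/16\), then \(|\xi_i|\ge1/8\) for every \(i\) by~(\ref{basic}), and~(\ref{hard}) gives \(\sigma\ge cq^{\alpha}\). The same bound is trivial if \(\sigma>q/16\). For large \(t_0\), it follows that
\begin{equation}\label{onering}
\varphi(Z)\ge ct^{\alpha}.
\end{equation}

\medskip\noindent\emph{Assembling the data set.} We may assume that \(t_0\ge8\), so that \(n\ge8k\) in all cases. Place \(\lfloor(n-2k)/\#Z\rfloor\ge n/(16k)\) translates of \(Z\) far apart. Place the remaining \(n'\) points, where \(2k\le n'\le8k\), far from all the translates. The remaining points contribute at least \(-8t\) to \(\varphi(X)\). If \(n\ge\theta k^2\), this is at least \(-8n/k\), and~(\ref{low}) follows from~(\ref{onering}) for large \(t_0\).

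For \(p=2\), put the remaining points at the vertices of a regular polygon. After the perturbation, each of them lies in at most \(k+1\) of their neighbourhoods. So \(S\) contains at least \(\theta kn'/(k+1)\ge\theta n'-8\) of them, and~(\ref{low}) follows for all \(n\ge8k\).~\(\qed\)

\subsection*{Choosing the Number of Neighbours}

Suppose that the majority class has \(n\) points, that the minority class has \(\theta n\) points, and that we may keep at most \((1+\eta)\theta n\) majority points. For fixed \(\theta\), Theorem~\ref{thm_p}\((a)\) shows that this is possible as soon as \(k\) exceeds a constant multiple of \(\eta^{-2d/(d+1)}\). Thus \(k\) need not grow with \(n\), and the exponent is smaller than the value \(2\) obtained for general graphs. By part \((b)\) the exponent cannot be lowered, since for \(t_0\le\theta k<c\,\eta^{-2d/(d+1)}\) there are arbitrarily large data sets on which the budget cannot be met.

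\section{Neighbourhood Domination with Other Norms}\label{sec_norm}

The proof of Theorem~\ref{thm_p} uses the curvature of \(\ell_p\) balls for the lower bound and the limited complexity of their arrangements for the upper bound. Our second result shows that the exponent changes if either property is dropped.

\begin{theorem}\label{thm_norm}
\((a)\) If the unit ball is a polytope with \(2J\) facets, then every data set satisfies
\[
M(X)\le\theta n\left(1+C\,t^{-1}\log^{J+3/2}(2t)\right).
\]
\((b)\) For every norm, every data set satisfies
\[
M(X)\le\theta n\left(1+C\,t^{-1/2}\log^{3/2}(2/\theta)\right).
\]
\((c)\) For every \(d\ge3\) there is a norm on \(\mathbb{R}^d\), within a factor \(1.01\) of the Euclidean norm and with a \(C^\infty\) positively curved unit sphere, that has the following property. If \(t\ge t_0\) and \(n\ge\theta k^2\), then some data set of \(n\) points satisfies
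\[
M(X)\ge\theta n\left(1+c\,t^{-1/2}\right).
\]
\end{theorem}

Part \((a)\) applies to the maximum norm with \(J=d\), and to the Manhattan norm with \(J=2^{d-1}\). For fixed \(\theta\), part \((b)\) gives the order \(n/\sqrt k\) familiar from signed domination~\cite{matsigned}. We include it to show that the norm in part \((c)\) is as bad as possible.

\medskip

\emph{Proof of Theorem~\ref{thm_norm}\((a)\)}: We use the standard decomposition of boxes into dyadic boxes; see Chapter~4 of~\cite{matbook}. The norm is the maximum of the absolute values of \(J\) linear functionals. Rank the \(s\) points of \(T\) according to each functional, breaking ties arbitrarily. A ball then meets \(T\) in a product of \(J\) intervals of ranks, so we may take \(\pi(s)=(s+1)^{2J}\).

Let \(l=1+\lceil\log_2s\rceil\), and call a subset of \(T\) \emph{canonical} if it is given by a product of \(J\) dyadic intervals of ranks. Each point lies in at most \(l^J\) canonical sets. Each set \(B\cap T\) is a disjoint union of at most \((2l)^J\) canonical sets.

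At most \(s/16\) canonical sets have more than \(16l^J\) points. Let \(H_T\) consist of the vectors with sum zero on each of these sets and on \(T\). Its codimension is at most \(s/8\). Only the small canonical sets contribute to the projection of \(\mathbf{1}_{B\cap T}\), so its squared length is at most \(16l^J(2l)^J\). We may thus take \(\nu(s)=C\log^J(2s)\). Then
\[
\Delta(s)\le C\log^{J+1/2}(2s)\,\min\big(1,\sqrt{t/s}\big),
\]
so \(D\le C\log^{J+3/2}(2t)\), and Lemma~\ref{round} applies.~\(\qed\)

\medskip

\emph{Proof of Theorem~\ref{thm_norm}\((b)\)}: Let \(H_T\) be the space of all vectors with sum zero, and take \(\nu(s)=\sqrt s\) and \(\pi(s)=2^s\). Then \(\Delta(s)\le C\sqrt{\min(s,t)\log(32Kk/s)}\). In~(\ref{delta}), the terms with \(s_i\le t\) add up to \(O(\sqrt{t\log(2/\theta)})\). There are \(O(\log(2/\theta))\) other terms, each of at most that order. The bound follows from Lemma~\ref{round}.~\(\qed\)

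\medskip

\emph{Proof of Theorem~\ref{thm_norm}\((c)\)}: A point on the axis of a circle is equidistant from all points of the circle. We perturb the Euclidean norm so as to break many such ties in a prescribed way.

Let \(q\) be even, and let \(P\) be a uniformly random subset of \(\{1,\ldots,q\}\) of size \(q/2\). If \(\xi\) has sum zero, then \(\mathbb{E}\,\xi(P)^2=q|\xi|^2/(4q-4)\). By Lemma~\ref{tools}\((c)\), there is a family \({\cal P}_q\) of at most \(8(q+1)\) sets of size \(q/2\), closed under complements, such that
\begin{equation}\label{hard2}
\max_{P\in{\cal P}_q}|\xi(P)|\ge|\xi|/6\qquad\text{whenever }\textstyle\sum_i\xi_i=0 .
\end{equation}

Choose closed caps \(\Omega_q\) on the Euclidean unit sphere, one for each even \(q\), such that all the sets \(\Omega_q\) and \(-\Omega_q\) are disjoint. For a given \(q\), use orthonormal coordinates in which \(\Omega_q\) is centred at \((1,0,0)\); any further coordinates are zero. Put
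\[
u_i=(\cos\beta_i,\sin\beta_i,0)\quad(1\le i\le q),\qquad v_P=(0,0,\gamma_P)\quad(P\in{\cal P}_q),
\]
where the \(\beta_i\) and the \(\gamma_P\) are distinct small positive numbers. The length \(|u_i-v_P|\) does not depend on \(i\). The directions of the vectors \(u_i-v_P\) are distinct and lie in the interior of \(\Omega_q\).

Take a smooth even function \(g_q\) on the sphere, supported in \(\Omega_q\cup-\Omega_q\), whose value in the direction of \(u_i-v_P\) is \(-1\) if \(i\in P\) and \(+1\) otherwise. Define
\[
\|x\|:=|x|\Big(1+\sum_q\delta_q\,g_q(x/|x|)\Big),
\]
where \(\delta_q>0\) is chosen so that \(\delta_qg_q\) has \(C^q\) norm at most \(\delta2^{-q}\). The series converges in \(C^\infty\), and its \(C^2\) norm is at most \(\delta\). For small \(\delta\), this defines a norm with the stated regularity that is within a factor \(1.01\) of \(|\cdot|\). In this norm, \(v_P\) is strictly closer to the points \(u_i\) with \(i\in P\) than to the other \(u_i\).

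Given \(\theta\) and \(k\), define \(\mu\), \(q\), \(\kappa\), \(\varphi\), sites and windows as in the proof of Theorem~\ref{thm_p}\((b)\), so that~(\ref{basic}) holds. Let \(Z\) consist of four clusters:
\begin{itemize}
\item \(U\), with a site at each \(u_i\);
\item \(A\), consisting of the points \(v_P\), completed to \(3\mu q/2\) points at the origin;
\item \(F\), with \(\mu q\) points divided between \((5,3,0)\) and \((7,3,0)\);
\item \(F'\), with \(\mu q\) points at \((5,-3,0)\).
\end{itemize}
For each \(P\in{\cal P}_q\), the set \(A\cup P\) is a window with centre \(v_P\). The sets \(F\cup U\), \(F\cup F'\) and \(F'\cup U\) are windows with centres \((5,3,0)\), \((7,3,0)\) and \((5,-3,0)\), respectively. Indeed, in these three cases the Euclidean distances to points outside the set exceed those to points inside by a factor of at least \(1.05\), provided that the \(\beta_i\) and \(\gamma_P\) are small.

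Take \(A\cup P\) and \(A\cup(U\setminus P)\) twice each, \(F\cup U\) and \(F'\cup U\) once each, and \(F\cup F'\) three times. These nine windows cover every point of \(Z\) exactly four times. As in~(\ref{twosided}), each of them satisfies \(|\varphi(W)|\le\sigma:=4\varphi(Z)+10\kappa\). The identity
\[
2\varphi(U)=\varphi(F\cup U)+\varphi(F'\cup U)-\varphi(F\cup F')
\]
gives \(|\varphi(U)|\le2\sigma\). With \(\xi_i=\varphi(u_i)-\varphi(U)/q\), we also have
\[
|\xi(P)|=\tfrac12\big|\varphi(A\cup P)-\varphi(A\cup(U\setminus P))\big|\le\sigma\qquad\text{for all }P\in{\cal P}_q .
\]
If \(\sigma\le q/16\), then \(|\xi_i|\ge1/8\) for every \(i\), and~(\ref{hard2}) gives \(\sigma\ge\sqrt q/48\). This bound is trivial if \(\sigma>q/16\). Hence \(\varphi(Z)\ge c\sqrt t\) for large \(t_0\). Since \(\#Z\le6k\), assembling translates of \(Z\) as before completes the proof.~\(\qed\)

\subsection*{Undersampling After Feature Selection}

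When feature selection precedes undersampling, \(d\) is the number of features retained. Fix \(\theta\) and consider again a budget of \((1+\eta)\theta n\) points. With the Euclidean distance, the number of neighbours needed to guarantee the budget grows like \(\eta^{-4/3}\) for two features and like \(\eta^{-3/2}\) for three. With the Manhattan distance, \(\eta^{-1}\) times a power of \(\log(1/\eta)\) suffices for any fixed number of features. Theorem~\ref{thm_norm}\((c)\) shows that a small number of features does not by itself improve on \(\eta^{-2}\). These statements compare growth rates as \(\eta\to0\), and the constants depend on \(d\).

\section{Conclusion}\label{sec_conc}

We have determined, for fixed \(\theta\) and \(d\ge2\), large \(k\) and \(n\ge\theta k^2\), the order of the worst-case cost of preserving a fraction \(\theta\) of every nearest neighbourhood under the \(\ell_p\) distances with \(1<p<\infty\). We have also shown that the cost is smaller for polyhedral norms, and that for a suitable smooth norm in dimension three or more it has the order known for general graphs.

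Two questions remain open. We do not know whether the logarithmic factor in~(\ref{up}) is needed when \(\theta\to0\) and \(\theta k\to\infty\). Also, our lower bounds use specially arranged data, and it would be interesting to know whether independent samples from a smooth density have an excess of the same order.

\end{document}
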